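# Path Feasibility of String-Manipulating Programs with Monitored Counters: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** String-manipulating programs often consult integer counters, such as a nesting depth, while they scan a string. We model this by *monitors*: finite automata with Presburger-labelled transitions that read the values of cost registers at marked positions, without influencing the updates. We determine exactly which monitors can be added to the straight-line language of Chen et al., when each may be used any number of times, positively or negatively, on arbitrary registers. Over an alphabet with at least two letters, path feasibility is decidable if and only if every monitor satisfies one algebraic identity, and this identity can be checked effectively. The decidable side includes all regular tests on the letters at nesting depth zero, and modular counting of the positions where a Presburger condition holds. The proof extends the decidability of Petri net reachability to systems in which every counter is compared with zero unboundedly often, provided that the outcomes are seen only by such monitors.

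## 1 Introduction

Symbolic execution reduces the search for a bug to *path feasibility*: is there an input on which the program follows a given path? For string-manipulating programs the resulting constraints mix strings with integers, and few such mixtures are decidable. Even word equations with length constraints have recently been shown undecidable [10]. A successful alternative is the straight-line fragment [20, 4, 6]. Chen et al. [5] extended it to a language $\mathrm{SL}_{\rm int}$ with concatenation, replaceAll, reverse, finite transducers, length, indexOf and substring. Their procedure propagates *cost-enriched finite automata* (CEFAs), a variant of cost register automata [2], backwards through the program.

The registers of a CEFA are inspected only after the whole string has been read. Programs also consult their counters during a scan. The following loop discards parenthesised text and matches the remainder against a regular expression.

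```
depth := 0;  y := ""
for c in x:
    if      c == '('   : depth := depth + 1
    else if c == ')'   : depth := depth - 1
    else if depth == 0 : y := y + c
if y matches e : ...
```

The loop performs unboundedly many zero tests, and a path may apply several such loops to strings derived from the same input. Since two counters with zero tests can simulate a Turing machine [22], one would expect undecidability.

The established ways of retaining decidability restrict the counters. One can bound their reversals [13]. One can require only that they stay nonnegative, as in vector addition systems with states (VASS) [21, 15, 16, 19], possibly alongside untested integer counters [3]. One can also arrange the zero tests in a hierarchy [23, 11]. For a single counter, disequality tests are studied in [1, 7], and semilinear target sets are classified in [24]. Temporal logics that refer to counter values are undecidable for Petri nets in general, with some decidable fragments [12, 14]. These results do not cover several independent copies of the loop above. This raises the following problem: *determine which properties of the history of its cost registers a program may test, without losing decidability of path feasibility.*

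*Contribution.* We solve this problem for all regular properties over Presburger predicates, which we call monitors. A monitor may be used any number of times, in either polarity, on arbitrary registers. Let $u$ be a finite sequence of register vectors, and translate it far in some direction. In the syntactic monoid of the monitor, let $e$ and $f$ be the idempotent powers of $u$ and of its translate. We call the monitor *resilient* if always
$$(efe)^\omega=e .$$
Path feasibility is decidable when all monitors are resilient, and undecidable as soon as one is not (Theorem 1). The loop above is on the decidable side for every regular expression. With `depth <= 0` in place of `depth == 0`, even the test whether `y` is empty gives a monitor on the undecidable side.

The decidable half rests on a reachability theorem for integer counter systems (Theorem 2). For example, one may attach to *every* counter of a VASS its own finite automaton, which reads the steps at which that counter is zero. Reachability with all these automata accepting is decidable (Corollary 2). We are not aware of an earlier proof of this consequence.

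The outer structure of the proof follows the decomposition method of Mayr, Kosaraju and Lambert [21, 15, 16], with a dimension in the ranking function as in Leroux and Schmitz [19]. That method replaces parts of a run by runs that stay far from zero, which changes what a monitor sees. The main new step is to make these changes cancel. For this we use Simon's factorisation forests [25] and an exchange of the halves of two loops, borrowed from Leroux's intraproductions [17].

Section 2 fixes notation, and Section 3 defines the language and states the dichotomy. Section 4 gives the decision procedure, Section 5 proves undecidability, and Section 6 concludes. The two proofs deferred from Section 4 are given in full in the appendices.

## 2 Preliminaries

*Strings and integers.* We fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. A *Presburger set* is a subset of $\mathbb Z^k$ definable in linear integer arithmetic. For a vector $x$ and a set $S$ of coordinates, $x|_S$ is the restriction of $x$ to $S$.

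*Finite monoids.* For a finite monoid $M$, we write $\omega$ for a positive integer such that $s^\omega$ is idempotent for all $s\in M$. We use Simon's theorem [25] in the following form. Given a morphism from $A^+$ to a finite semigroup $N$, every nonempty word has a factorisation tree of height at most $9|N|$. The leaves are its letters, and whenever a node has more than two children, all of them are mapped to the same idempotent.

*Graphs and linear algebra.* A *circulation* on a finite directed graph is a weighting of the edges with equal inflow and outflow at each vertex. It is *positive* if all weights are positive. We identify a closed path with the circulation that counts its edges. In a strongly connected graph, every positive integer circulation is a closed path at any chosen vertex. We also use two standard facts.

- A linear form that vanishes on the recession cone of a nonempty rational polyhedron is bounded on it, by a computable number.
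- (Ville's theorem.) Given finitely many rational vectors, either some nonnegative combination of them is positive in every coordinate, or some nonzero vector $a\ge0$ has a nonpositive inner product with each of them.

## 3 String-Manipulating Programs with Monitors

Programs of $\mathrm{SL}_{\rm int}$ [5] are in single static assignment form and are generated by
$$
\begin{aligned}
P::={}& x:=y\cdot z\mid x:=\mathsf{replaceAll}_{e,u}(y)\mid x:=\mathsf{reverse}(y)\mid x:=\mathcal T(y)\mid{}\\
& x:=\mathsf{substring}(y,t_1,t_2)\mid \mathsf{assert}(\varphi)\mid P;P .
\end{aligned}
$$
Here $e$ is a regular expression, $u$ is a constant string, and $\mathcal T$ is a functional finite transducer. Integer terms are linear expressions in integer variables, $\mathsf{length}(x)$, and $\mathsf{indexOf}_v(x,i)$ with $v$ constant. A formula $\varphi$ is a positive Boolean combination of regular constraints and comparisons of integer terms.

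**Definition 1 (Monitors).** A *monitor* is a language $K\subseteq(\mathbb Z^k)^*$ accepted by a finite automaton whose transitions are labelled by Presburger sets.

These are the symbolic automata [9] over linear integer arithmetic. The syntactic monoid of $K$ is finite and computable, and the vectors in each syntactic class form a Presburger set. We write $[u]$ for the class of $u$.

A CEFA is a finite automaton whose transitions add constant vectors to $k$ integer registers. We allow some transitions to be *marked*. The *history* of a run is the sequence of register vectors immediately after its marked transitions, and its entries are called *samples*.

For a set $\mathcal K$ of monitors, $\mathrm{SL}_{\rm int}[\mathcal K]$ has the additional atomic formulas
$$\mathcal A(x,\vec t,\vec t\,')\in K\qquad\text{and}\qquad \mathcal A(x,\vec t,\vec t\,')\notin K\qquad(K\in\mathcal K).$$

*Semantics.* These formulas state that the CEFA $\mathcal A$ has an accepting run on $x$ that takes the registers from $\vec t$ to $\vec t\,'$ and whose history is, respectively is not, in $K$. For deterministic $\mathcal A$ they describe the two branches of a conditional.

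**Path feasibility problem.** Given a program, decide whether some values of its input strings and integer variables satisfy all its assertions.

For $u\in(\mathbb Z^k)^*$ and $w\in\mathbb Z^k$, let $u+w$ be obtained by adding $w$ to every entry. Presburger sets are ultimately periodic along every line. Hence there is $N\ge1$ such that $[u+nNw]$ is the same for all $n\ge1$. We denote this class by $[u+\infty w]$.

**Definition 2 (Resilience).** A monitor is *resilient* if, for all $u$ and $w$,
$$(efe)^\omega=e,\qquad\text{where } e=[u]^\omega\text{ and } f=[u+\infty w]^\omega. \tag{R}$$

**Example 1.**

1. Let $V\subseteq\mathbb Z^k$ be finite and $L\subseteq V^*$ regular. The monitor "the subsequence of samples lying in $V$ belongs to $L$" is resilient, since $f=1$ if $w\ne0$ and $f=e$ if $w=0$.
2. The monitor "the number of samples in a given Presburger set is $r$ modulo $m$" is resilient, since its syntactic monoid is a group.
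3. The monitors "all samples are zero" and "all samples are positive" are not resilient. Their syntactic monoid is $\{1,0\}$, and one can obtain $e=1$ and $f=0$.

**Theorem 1.** *Let $\mathcal K$ be a set of monitors.*

1. *If every monitor in $\mathcal K$ is resilient, path feasibility for $\mathrm{SL}_{\rm int}[\mathcal K]$ is decidable. One algorithm works for all resilient monitors, given as part of the input.*
2. *Otherwise it is undecidable, even for programs with one string variable, no assignments, and deterministic CEFAs.*
3. *It is decidable whether a monitor is resilient.*

Parts 1 and 2 are proved in Sections 4 and 5. For part 3, write the syntactic classes of vectors as quantifier-free formulas with congruences. The class $[v+\infty w]$ depends on $w$ only through the signs of the finitely many linear forms in these formulas. For each sign pattern that occurs, the set of pairs $([v],[v+\infty w])$ with $v\in\mathbb Z^k$ is computable by Presburger queries. It suffices to check (R) on the submonoid that these pairs generate.

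For a pair of brackets, let $\mathsf{top}(x)$ be the string `y` computed by the loop in the introduction.

**Corollary 1.** *Path feasibility remains decidable when $\mathrm{SL}_{\rm int}$ is extended with the assertions "$\mathsf{top}(x)\in L$", for regular $L$, and "$x$ is well bracketed". Each assertion concerns one pair of brackets, and any number of variables and pairs may be used.*

*Proof.* For the first assertion, keep the depth and a code of the last letter in two registers, and mark the non-bracket letters. For the second, sample the depth everywhere, forbid the sample $-1$, and require the final value $0$. Both monitors are instances of Example 1(1). ∎

## 4 Decision Procedure for Path Feasibility

We follow the backward computation of [5]. Concatenation splits a history and reversal reads it backwards, so we first replace monitors by monoid labellings, which are closed under these operations.

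### 4.1 Labelled Counter Automata

A *labelling* of a finite set $T$ is a map $\mu:T\times\mathbb Z^k\to M$ into a finite monoid such that every set $\{v:\mu(t,v)=s\}$ is Presburger. A *trace* is a word over $T\times\mathbb Z^k$, and $\mu$ extends to traces multiplicatively. We define $\mu(u+\infty w)$ as above. We call $\mu$ *resilient* if (R) holds for all traces $u$ and all $w$, with $\mu$ in place of $[\cdot]$.

**Lemma 1.** *Resilience is preserved by pairing two labellings, by passing to the opposite monoid, and by substitution. In a substitution, each new $t'$ is labelled either constantly by $1$ or by $\mu'(t',v)=\mu(t,Lv+c)$. Here $t$ and $c$ may depend on $t'$, but the integer matrix $L$ may not.*

*Proof.* The identity (R) can be checked componentwise and is symmetric under reversal. A substitution maps traces to traces, and maps translation by $w$ to translation by $Lw$. ∎

**Definition 3 (Systems and automata).** A *system* is a finite directed graph $(Q,T)$ with effects $\delta:T\to\mathbb Z^k$ and a labelling $\mu$. A *configuration* is a pair in $Q\times\mathbb Z^k$. The *run* from $v_0$ along a path $t_1\cdots t_n$ has register vectors $v_j=v_{j-1}+\delta(t_j)$. Its *trace* is $u=(t_1,v_1)\cdots(t_n,v_n)$ and its *value* is $\mu(u)$.

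A *labelled counter automaton* $\mathcal B$ is a system with initial and final states in which each edge reads a letter or $\varepsilon$. The constraint $\mathcal B(x,\vec i,\vec j,s)$ states that some accepting run on $x$ takes the registers from $\vec i$ to $\vec j$ and has value $s$. The constraint is *resilient* if $\mu$ is.

### 4.2 Pre-images under String Operations

**Proposition 1.** *Two resilient constraints on the same string variable can effectively be merged into one. Under any assignment to $x$ allowed in $\mathrm{SL}_{\rm int}$, a resilient constraint on $x$ is effectively equivalent to a finite disjunction of conjunctions of Presburger formulas and resilient constraints on the string arguments. Fresh integer variables are read existentially.*

The proof is in Appendix A.

### 4.3 The Decision Procedure

Let $P$ be a program whose monitors are resilient. Each choice below ranges over a finite set.

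**Step I: Translating the assertions.** Reduce to atomic assertions and express length and indexOf by CEFAs, as in Steps I–III of [5]. A CEFA is a labelled counter automaton over the trivial monoid. For a monitor assertion, put $\mu(t,v)=[v]$ if $t$ is marked and $\mu(t,v)=1$ otherwise. Then choose a syntactic class inside or outside $K$, as the assertion requires. By Lemma 1, all resulting constraints are resilient.

**Step II: Eliminating the assignments.** Take the last assignment, merge the constraints on its left-hand side, and replace them by one disjunct from Proposition 1. Repeat until no assignment remains. After a final merge, there is one constraint for each input string and a Presburger formula on the integer variables. By choosing a disjunct and adding variables, turn this formula into a system of linear equations over variables ranging over $\mathbb Z$ or $\mathbb N$.

**Step III: Building one system.** Take a register for each integer variable and for each register of each automaton. The system works in three phases.

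1. It chooses the integer variables by unit updates, applying the same updates to the automaton registers that they initialise.
2. It runs the automata one after another, ignoring their letters. Each contributes to its own factor of a product monoid.
3. It changes all these registers freely, so that they can be brought to zero.

The remaining conditions are linear equations $\lambda(v)=c$ on the registers after phase 2. For each one, add a register that tracks $\lambda(v)$ during phases 1 and 2 and is unchanged in phase 3. The constraints are now satisfiable exactly when some run between two fixed configurations has a fixed value. The labelling is resilient by Lemma 1.

**Step IV: Deciding reachability.** The following theorem completes the proof of Theorem 1(1).

**Theorem 2.** *Given a system with a resilient labelling, two configurations and $s\in M$, it is decidable whether some run from the first configuration to the second has value $s$.*

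The proof is in Appendix B. Its idea is as follows. Suppose that a stretch of a run consists of many factors with the same idempotent value $e$. We keep $\omega+1$ of them and replace the $\omega$ gaps by flexible pieces described by linear constraints. In these pieces the large registers stay large, so each piece has the translated value $f$. The total value becomes $(efe)^\omega$, which is again $e$. Registers that are small at the ends of a gap are treated by a nested use of the same identity.

**Corollary 2.** *Given a VASS, two configurations, and a regular language $L_i$ of transition sequences for each counter $i$, it is decidable whether some run between the configurations has the following property: for every $i$, the transitions after which counter $i$ is zero form a word of $L_i$. One may also prescribe, modulo given constants, the numbers of steps ending in finitely many given Presburger sets.*

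*Proof.* Label $(t,v)$ by the syntactic class of $t$ for $L_i$ if $v_i=0$, and by $1$ otherwise. To enforce nonnegativity, use the monoid $\{1,0\}$ with the label $0$ when $-W\le v_i<0$, where $W$ is the largest decrement. In both cases $f=1$ if $w_i\neq0$ and $f=e$ otherwise. Modular counts are labellings into groups. Pair all these labellings and apply Theorem 2. ∎

*Complexity.* The resilient monitor "no sample equals $-1$" already expresses VASS reachability. The decidable side of Theorem 1 therefore contains Ackermann-hard problems [8, 18]. We prove no matching upper bound.

## 5 Undecidability for All Other Monitors

We prove Theorem 1(2). Let $K$ violate (R) at $u$ and $w$, and let $M$ be its syntactic monoid. Then $w\ne0$. After replacing $u$ by $u^\omega$ and $w$ by a multiple, we have
$$[u]=e,\qquad [u+nw]=f\quad(n\ge1),\qquad (efe)^\omega\ne e,$$
with $e$ and $f$ idempotent. Let $J$ be the ideal $M\,efe\,M$.

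We claim that $e\notin J$. If $e=s\,efe\,s'$, then $e=(ese)(efe)(es'e)$. So $efe$ is a factor of the identity of the finite monoid $eMe$, and hence a unit of it. This gives $(efe)^\omega=e$, a contradiction.

*The machines.* Consider nondeterministic machines with integer counters and the instructions increment, decrement and test for zero. An accepting run starts and ends with all counters zero and passes all its tests. The existence of such a run is undecidable [22], even for machines whose accepting runs never make a counter negative. Indeed, the test $c\ge1$ of a Minsky machine can be simulated with an auxiliary counter: move at least one unit from $c$ to it, test $c$ for zero, move units back, and test the auxiliary counter for zero.

*The program.* The string $x$ encodes a path through the control graph of the machine, with one block of fixed length for each instruction and a padding block at each end. This is a regular constraint. For each counter, let $c$ denote its current value along the path, ignoring the tests. We require that $c$ ends at zero, and that:

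1. the concatenation of the words $u+cw$, taken at the start, at every test of $c$ and at the end, has class $e$;
2. the same holds with $u-cw$;
3. the concatenation of the words $u+(c+1)w$, taken at the start and after every instruction, has class $f$.

A deterministic CEFA can produce each of these histories. Between instructions it holds $\pm cw$ in its registers, and within a sufficiently long block it visits and samples the required vectors. The condition $[z]=s$ is a finite conjunction of conditions $z_1zz_2\in K$ or $z_1zz_2\notin K$ with fixed $z_1,z_2$. These two words can be sampled in the padding blocks, where $c=0$. Thus all the requirements are expressible.

*Correctness.* An accepting run satisfies the requirements. Conversely, suppose that a path satisfies them. We show that $c=0$ at every test of $c$.

If $f\in J$, the products in (1) and (2) cannot have a factor $f$, because $e\notin J$. Hence $c\le0$ and $-c\le0$ at every test.

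Suppose instead that $f\notin J$. The counter changes in unit steps, so if it ever became negative, (3) would give $f=fes=s'ef$ for some $s,s'\in M$. Then $f=ff=s'efes\in J$, which is false. So $c\ge0$ throughout. The product in (1) therefore consists of factors $e$ and $f$, and it begins and ends with $e$. An occurrence of $f$ would put it in $J$. Hence $c=0$ at every test. ∎

## 6 Conclusion

One decidable identity determines which regular properties of register histories can be added freely to straight-line string programs with integers. The decidable side allows unboundedly many comparisons with zero on any number of counters.

The exact complexity of that side remains open. So does the classification when a monitor may be used only positively or only a bounded number of times. The decidability of VASS with one zero-tested counter [23] shows that limiting the number of uses can move the boundary.

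## A Proof of Proposition 1

In each construction, resilience follows from Lemma 1.

*Merging.* Take the product automaton, with disjoint registers, interleaved $\varepsilon$-moves and paired labels.

*Concatenation.* The constraint $\mathcal B(y\cdot z,\vec i,\vec j,s)$ is equivalent to the disjunction, over states $q$ and factorisations $s=s_1s_2$, of
$$\mathcal B_{\to q}(y,\vec i,\vec m,s_1)\wedge\mathcal B_{q\to}(z,\vec m,\vec j,s_2).$$
Here $\vec m$ is fresh, $\mathcal B_{\to q}$ has $q$ as its only final state, and $\mathcal B_{q\to}$ has $q$ as its only initial state.

*Reverse.* Reverse every edge $t$, giving it the effect $-\delta(t)$ and the label $\mu(t,v+\delta(t))$ in the opposite monoid. Exchange the initial and final states, and exchange $\vec i$ and $\vec j$.

*Transducers and replaceAll.* Simulate the transducer on the input and feed its output to $\mathcal B$ through $\varepsilon$-moves. Moves of the transducer have effect $0$ and label $1$. The function $\mathsf{replaceAll}_{e,u}$ is computed by a finite transducer [4].

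*Substring.* We have $x=\mathsf{substring}(y,t_1,t_2)$ exactly when $y=y_1xy_2$ for some $y_1,y_2$ such that $(|y_1|,|x|,|y_2|,t_1,t_2)$ satisfies a fixed Presburger formula. Guess this factorisation, run $\mathcal B$ on the middle factor, and count the three lengths in new registers. ∎

## B Proof of Theorem 2

### B.1 Normal Form and Directions

By quantifier elimination, $\mu(t,v)$ depends only on $t$, on $v$ modulo some $N$, and on comparisons of linear forms $\lambda_1(v),\dots,\lambda_m(v)$ with constants. Write $v=Nv'+r$ with $r\in[0,N)^k$. Store $r$ in the state, and take $(v',\lambda_1(v'),\dots,\lambda_m(v'))$ as the new register vector. Effects remain constant and resilience is preserved. We may therefore assume the following normal form.

> Register vectors and translations range over a subgroup $\Lambda\le\mathbb Z^d$. The label $\mu(t,x)$ depends only on $t$ and on the *truncation* of $x$, obtained by clamping each entry to a fixed interval $[-b,b]$.

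We prove the theorem for systems in normal form by induction on $d$.

A *direction* of a subgroup is the sign vector of one of its elements. The finite, computable set of directions of $\Lambda$ is denoted by $\mathrm{Dir}(\Lambda)$. Put $S(\sigma)=\{i:\sigma_i=0\}$. Let $\sigma\circ\pi$ agree with $\pi$ on $S(\sigma)$ and with $\sigma$ elsewhere. The directions of a subgroup are closed under $\circ$, as one sees from $nw+w'$ for large $n$. We say that $\pi$ *extends* $\sigma$ if $\pi=\sigma\circ\pi$.

If $w$ has sign vector $\sigma$, then $\mu(u+\infty w)$ depends only on $\sigma$, on the edges of $u$, and on its register entries in $S(\sigma)$. We denote it by $\mu_\sigma(u)$, so that $\mu_0=\mu$. Applying (R) to $u+nw$ for large $n$ gives
$$(EFE)^\omega=E,\qquad\text{where }E=\mu_\sigma(u)^\omega\text{ and }F=\mu_{\sigma\circ\pi}(u)^\omega. \tag{R$'$}$$

A *graph over the system* is a finite graph with a homomorphism to $(Q,T)$, so its paths have effects and traces. For a path $\rho$, let $\|\rho\|$ be the sum of the maximum norms of the effects of its edges.

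Let $H$ be a strongly connected graph over the system, with a base vertex $p$. A *loop* is a closed path at $p$. We can compute a number $\ell(H)$ with the following property. Whenever the effect of a nonnegative rational circulation has prescribed strict signs on some coordinates, so does the effect of a loop $\theta$ with $\|\theta\|\le\ell(H)$. Indeed, there are finitely many prescriptions. For each feasible one, find a circulation by linear programming, add a small positive circulation, and clear denominators.

### B.2 Schemes

A *link* is a tuple $(H,p,\sigma,\tau,c,\alpha,\gamma)$. Here $H$ and $p$ are as above, $\tau$ is a direction extending the direction $\sigma$, and $\alpha,\gamma$ are loops. We write $S=S(\sigma)$ and $I=S(\tau)$, and we require $c\in\Lambda|_S$. For a loop $\rho$ and a direction $\pi$ extending $\sigma$, the value $\mu_\pi(\rho)$ is computed on the trace starting from any vector with $S$-entries $c$. A link must satisfy three conditions.

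- **(L1)** Every loop has effect zero on $I$, and $\alpha\gamma$ has effect zero on $S$.
- **(L2)** $\tau_i(c_i+\delta(\alpha)_i)\ge b+\ell(H)$ for all $i\in S\setminus I$.
- **(L3)** $\mu_\sigma(\alpha)\,\mu_\tau(\rho)=\mu_\sigma(\alpha)$ for every loop $\rho$.

These conditions are decidable. In particular, under (L1) the entries in $I$ are determined by the current vertex, so (L3) is a finite-state condition. The *value* of the link is $\mu_\sigma(\alpha\gamma)$ and its *margin* is $R=b+\ell(H)+\|\alpha\gamma\|$.

A *step* is an edge $t$ together with the truncation of some $x\in\Lambda$. Its value is $\mu(t,x)$. A *scheme* is a sequence of steps and links whose control states fit together and lead from the source state to the target state. Its value is the product of their values.

The *characteristic system* of a scheme has an unknown register vector at each boundary between items. The first and last vectors are the given source and target. An item from $x$ to $x'$ imposes the following linear constraints.

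- For a step, $x'=x+\delta(t)$ and $x'$ has the specified truncation.
- For a link, $x'=x+\delta(\varphi)$ for an unknown nonnegative circulation $\varphi$ on $H$. Moreover $x|_S=x'|_S=c$, and $\sigma_ix_i\ge R$ and $\sigma_ix'_i\ge R$ for $i\notin S$.

A *homogeneous solution* is an integer point of the recession cone. If its components at a link are $y,y',\varphi$, then $y$ and $y'$ vanish on $S$, and $\tau_iy_i\ge0$ and $\tau_iy'_i\ge0$ for all $i$.

A scheme is *perfect* if its characteristic system has an integer solution, and has a homogeneous solution such that at every link:

- **(P1)** $\varphi$ is positive;
- **(P2)** some loop $\theta$ has $\tau_i\delta(\theta)_i>0$ for all $i\notin I$ with $y_i=0$;
- **(P3)** some loop $\theta'$ has $\tau_i\delta(\theta')_i<0$ for all $i\notin I$ with $y'_i=0$.

Perfectness is decidable by integer linear programming.

**Lemma 2.** *If a perfect scheme has value $s$, then some run from the source to the target has value $s$.*

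*Proof.* Let $z$ be the integer solution and $h$ the homogeneous one. We realise the solution $z+nh$ for large $n$. Steps are realised directly.

Consider a link, and put $\ell=\ell(H)$. Choose $\theta,\theta'$ of norm at most $\ell$. After scaling $h$, we may assume that all nonzero entries of $y,y'$ exceed $\ell$ in absolute value, and that $\psi=\varphi-\theta-\theta'$ is positive. Let $\varphi_0$ be the circulation of this link in $z$. Fix $m$ such that $\chi=\varphi_0-\alpha-\gamma+m\psi$ is positive. Regard $\psi$ and $\chi$ as loops, and put
$$\rho_n=\theta^n\,\psi^{\,n-m}\,\chi\,\theta'^{\,n}.$$
The loop $\alpha\rho_n\gamma$ has circulation $\varphi_0+n\varphi$, so it connects the required vectors.

By the choice of the margin, $\sigma_ix_i\ge b+\ell$ holds along $\alpha$ and $\gamma$ for all $i\notin S$. Together with (L1) and (L2), this gives $\tau_ix_i\ge b+\ell$ at both ends of $\rho_n$ for all $i\notin I$.

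Fix $i\notin I$. If $y_i=0$, each copy of $\theta$ increases $\tau_ix_i$ and dips by at most $\ell$ on the way. If $y_i\ne0$, the initial surplus $n|y_i|$ exceeds the total loss along $\theta^n$ by at least $n$. In both cases $\tau_ix_i\ge b$ along $\theta^n$, and $\tau_ix_i\ge n$ at its end. The same holds for $\theta'^{\,n}$ read backwards. The middle part stays within a constant distance of the line segment joining its endpoints. Hence, for large $n$, we have $\tau_ix_i\ge b$ throughout $\rho_n$.

The labels are therefore given by $\mu_\sigma$ on $\alpha$ and $\gamma$, and by $\mu_\tau$ on $\rho_n$. The loop $\rho_n$ has effect zero on $S$, and (L3) absorbs its value. So the run has value $\mu_\sigma(\alpha\gamma)$. ∎

### B.3 Finding Links

A *frame* consists of a subgroup $\Lambda_0\le\Lambda$ and a finite set $C$ of its cosets in $\Lambda$. A run *lies in* the frame if all its register vectors belong to these cosets.

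Suppose that an integer linear form $\lambda$ does not vanish on $\Lambda_0$. The vectors of the frame with $|\lambda(x)|\le B$ then form a computable finite union of cosets of $\Lambda_0\cap\ker\lambda$. We call this a *narrowing* of the frame. Its subgroup has smaller rank.

Fix a frame, and let $I$ be the set of coordinates that vanish on $\Lambda_0$. A direction $\tau\in\mathrm{Dir}(\Lambda_0)$ is *full* if $S(\tau)=I$. For full $\tau$, the label $\mu_\tau(t,x)$ depends only on $t$ and the coset of $x$.

Let $G$ be the graph with vertices $(q,X,(m_\tau)_{\tau\text{ full}})$, where $q\in Q$, $X\in C$ and $m_\tau\in M$. An edge $t$ updates the state, adds $\delta(t)$ to the coset, and multiplies each $m_\tau$ on the right by its $\mu_\tau$-label. Closed paths of $G$ have effects in $\Lambda_0$.

A *type* is a tuple $(q,X,\sigma,c)$ with $q\in Q$, $X\in C$, $0\ne\sigma\in\mathrm{Dir}(\Lambda_0)$ and $c\in X|_S$, where $S=S(\sigma)$. A *profile* of this type consists of idempotents $(e_\pi)_{\pi\in\mathrm{Dir}(\Lambda)}$ and a strongly connected subgraph $H$ of $G$ with base vertex $p=(q,X,(e_\tau)_{\tau\text{ full}})$. Each type has finitely many profiles. By the construction of $G$,
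$$e_\tau\,\mu_\tau(\rho)=e_\tau\qquad\text{for every loop }\rho\text{ and every full }\tau. \tag{1}$$

A loop is *faithful* if it has effect zero on $S$ and, when started from $c$, has $\mu_\pi$-value $e_\pi$ for every $\pi$ extending $\sigma$.

**Lemma 3.** *It is decidable whether a profile has a faithful loop. If it has one, we can compute one of the following:*

1. *a coordinate $i\in S\setminus I$ and a bound on $|x_i|$ that holds along all faithful loops;*
2. *a link $(H,p,\sigma,\tau,c,\alpha,\gamma)$ of value $e_\sigma$ with $\tau$ full.*

*Proof.* Keep only the registers in $S$, and label $H$ by the tuple of all $\mu_\pi$ with $\pi$ extending $\sigma$. This is a system in normal form over $\Lambda|_S$. Translation in a direction $\kappa$ replaces $\mu_\pi$ by $\mu_{\pi\circ\kappa}$, so the system is resilient by (R′). Since $\sigma\ne0$, we have $|S|<d$.

The induction hypothesis therefore decides whether a faithful loop exists. It also decides whether some faithful loop reaches $|x_i|>B$, for given $i$ and $B$: keep $x_i$ in the control state until this first happens. We can thus search for outcomes 1 and 2 in parallel.

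It remains to show that a link exists when every coordinate in $S\setminus I$ is unbounded on faithful loops. We prove the following claim by induction on $|S(\pi)|$. Its case $\pi=\sigma$, together with (1), gives the link.

*Claim.* For every $\pi\in\mathrm{Dir}(\Lambda_0)$ extending $\sigma$, there are loops $\alpha,\gamma$ and a full $\tau$ extending $\pi$ such that:

- (a) $\alpha\gamma$ has effect zero on $S$, and $\mu_\pi(\alpha\gamma)=e_\pi$;
- (b) $\tau_i(c_i+\delta(\alpha)_i)\ge b+\ell(H)$ for all $i\in S(\pi)\setminus I$;
- (c) $\mu_\pi(\alpha)\,e_\tau=\mu_\pi(\alpha)$.

If $\pi$ is full, take $\tau=\pi$, let $\alpha$ be any faithful loop, and let $\gamma$ be empty.

Otherwise choose $i\in S(\pi)\setminus I$ and faithful loops $\xi_n\eta_n$ with $|\delta(\xi_n)_i|\to\infty$. After passing to a subsequence, we may assume that:

- all paths $\xi_n$ end at the same vertex;
- the $\mu_\pi$-values $s_1$ and $s_2$ of the two halves do not depend on $n$;
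- each coordinate of $\delta(\xi_n)$ is constant or strictly monotone in $n$.

Write $\xi=\xi_0$ and $\eta=\eta_0$. The vector $w_n=\delta(\xi_n\eta)-\delta(\xi\eta)$ belongs to $\Lambda_0$. For $n\ge1$ it has a fixed sign vector $\kappa$ with $\kappa_i\ne0$, and its nonzero entries tend to infinity in absolute value.

Put $\pi'=\pi\circ\kappa$, and let $\alpha',\gamma',\tau$ be given by the claim for $\pi'$. Let $s_1',s_2'$ be the $\mu_{\pi'}$-values of the two halves of $\xi\eta$. Write $e=e_\pi=s_1s_2$ and $e'=e_{\pi'}=s_1's_2'$. Consider the loop
$$\zeta=\xi_n\;\big(\eta\,\alpha'\gamma'\,\xi\big)\;\eta_n .$$
It has effect zero on $S$. The trace of the bracketed part is a fixed trace translated by $w_n$. For large $n$, its $\mu_\pi$-labels are therefore the $\mu_{\pi'}$-labels of that fixed trace. Hence
$$\mu_\pi(\zeta)=s_1Fs_2,\qquad\text{where }F=s_2'e's_1'.$$

Put $E=s_2es_1$. Both $E$ and $F$ are idempotent. They are the $\mu_\pi$-value and the $\mu_{\pi'}$-value of the same trace, namely that of $\eta\xi\eta\xi$ started after $\xi$. So (R′) gives $(EFE)^\omega=E$. We also have $s_1E=es_1$, $Es_2=s_2e$ and $Es_2s_1E=E$. It follows that
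$$(e\,s_1Fs_2\,e)^\omega=(s_1\,EFE\,s_2)^\omega=s_1(EFE)^\omega s_2=s_1Es_2=e .$$

Thus the loop $(\xi\eta\,\zeta\,\xi\eta)^\omega$ has $\mu_\pi$-value $e$. Let $\alpha$ be its prefix $\xi\eta\,\xi_n\eta\,\alpha'$ and let $\gamma$ be the rest. This proves (a).

On $S$ we have $\delta(\alpha)=w_n+\delta(\alpha')$. So (b) holds for large $n$ in the coordinates where $\kappa$ is nonzero, and it is inherited from $\alpha'$ in the others. Finally, $\mu_\pi(\alpha)$ ends with the factor $\mu_{\pi'}(\alpha')$, which gives (c). ∎

We fix one outcome of Lemma 3 for each profile that has a faithful loop. The *margin of a type* is the largest margin of a link obtained from its profiles, or $1$ if there is none. A configuration $(q,x)$ *has type* $(q,X,\sigma,c)$ if $x\in X$, $x|_S=c$, and $\sigma_ix_i$ is at least this margin for every $i\notin S$.

**Lemma 4.** *For each frame we can compute a finite set of types, and a finite set of exceptional configurations, such that every other configuration of the frame has one of these types.*

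*Proof.* Enumerate the types. The configurations having none of the first $n$ types form a Presburger set, so we can test whether this set is finite and, if so, list it.

Suppose it were infinite for every $n$. Choose distinct configurations, the $n$-th having none of the first $n$ types. Pass to a subsequence with a constant state and coset, in which each coordinate is constant or strictly monotone. The differences have a common sign vector $0\ne\sigma\in\mathrm{Dir}(\Lambda_0)$. Almost all these configurations then have one and the same type, a contradiction. ∎

### B.4 From Runs to Schemes

We describe how to *expand* a run segment that lies in a frame into a sequence of steps and links.

Assign a type from Lemma 4 to each non-exceptional configuration, and cut the segment at all these configurations. Call the resulting pieces *atoms*. All interior configurations of an atom are exceptional. Shorten an atom by deleting the part between any two positions with the same configuration and the same prefix value. This gives a run of computably bounded length, with the same endpoints and value. Its steps form the expansion of the atom.

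An initial or final atom with an exceptional endpoint is expanded on its own. To each nonempty sequence of the remaining atoms, associate a *summary* consisting of:

- its first type and its last type;
- the tuple $m$ of its $\mu_\pi$-values, for $\pi\in\mathrm{Dir}(\Lambda)$;
- the set $U$ of triples that record, for each edge in the sequence, the tuple of values of the preceding prefix, the current coset, and the edge.

Summaries form a finite semigroup. A product keeps the outer types and has the components $mm'$ and $U\cup mU'$, where $m$ acts on the first entry of each triple. Take a factorisation tree given by Simon's theorem, and expand it from the root. A leaf is an atom. At a node with at most $2\omega$ children, expand every child.

At a node with more than $2\omega$ children, all children have the same idempotent summary. In particular, all their endpoints have the same type. The summary determines a profile of this type, with $(e_\pi)=m$ and with $H$ the subgraph of $G$ traversed by a child from the base vertex. Because $U$ is part of the summary, *every child is a faithful loop that uses every edge of $H$.* There are two cases, according to the outcome of Lemma 3.

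1. If a coordinate is bounded, the segment of the node lies in a narrowing of the frame. Expand it afresh in that narrowing.
2. If a link is obtained, call the node a *block*. Select $\omega+1$ children, including the first and the last, so that the $\omega$ gaps between them are nonempty and differ in size by at most one. Expand the selected children, and replace each gap by the link.

The *rank* of a block is the pair (rank of $\Lambda_0$, height of the node), ordered lexicographically. Each recursive call decreases this pair. Expansion therefore terminates, and the size of its result is bounded by a number computable from the frame.

Expansion preserves the value. For a block, this is the identity
$$e_0(e_\sigma e_0)^\omega=(e_0e_\sigma e_0)^\omega=e_0,$$
which is (R) applied to the trace of a child.

The segment also supplies an integer solution of the characteristic constraints, with the original endpoints. For steps, use the configurations of the shortened atoms. For a link, use the endpoints and edge counts of its gap. The margin constraints hold by the definition of types.

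### B.5 Refinement

Suppose that a run of value $s$ from the source to the target exists. Expand it in the frame $(\Lambda,\{\Lambda\})$. This gives a scheme of value $s$ whose characteristic system has an integer solution.

*Annotate* the scheme with the position, frame and height of each block, including nested blocks. The *rank* of an annotated scheme is the multiset of the ranks of its blocks. These multisets are well-founded under the multiset ordering.

**Lemma 5.** *If an annotated scheme obtained from the run is not perfect, we can obtain another one of smaller rank. The new scheme still has value $s$ and an integer solution, and its size is bounded by a number computable from the old annotated scheme.*

*Proof.* The edge weights of links, and the quantities $\tau_iy_i$ and $\tau_iy'_i$ at their endpoints, are nonnegative on the recession cone. Choose a homogeneous solution in which as many of them as possible are positive. Each of the others vanishes on the whole cone. The corresponding unknown is therefore computably bounded over all solutions, including the one supplied by the run.

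One of (P1)–(P3) fails at some link. Consider the block containing that link.

*Suppose that (P1) fails.* Some edge of $H$ is then used boundedly often in the corresponding gap. Every child uses that edge, and the gaps have almost equal sizes, so the block has a computably bounded number of children. Replace its whole expansion by the expansions of all its children. Every new block has smaller rank than the removed one.

*Suppose that (P1) holds and (P2) fails.* Let $Z=\{i\notin I:y_i=0\}$. Apply Ville's theorem to the effects of the simple cycles of $H$, restricted to $Z$ and multiplied by the signs $\tau_i$. We obtain a form
$$\lambda(x)=\sum_{i\in Z}a_i\tau_ix_i,\qquad a_i\in\mathbb N\text{ not all zero},$$
that is nonpositive on the effect of every nonnegative circulation. On the other hand,
$$\lambda(\delta(\varphi))=\lambda(y')-\lambda(y)=\lambda(y')\ge0 .$$
Since $\varphi$ is positive, subtracting a small multiple of any closed path from it leaves a nonnegative circulation. Hence $\lambda$ vanishes on the effect of every closed path of $H$.

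The coordinates in $Z$ are bounded at the entry of the link, and so $\lambda$ is bounded there. The whole segment of the block is a path in $H$. Therefore $\lambda$ is computably bounded along that segment.

Finally, $\tau$ is the sign vector of some $w\in\Lambda_0$, and $\lambda(w)>0$. So $\lambda$ does not vanish on $\Lambda_0$, and the segment lies in a computable narrowing of its frame. Replace the expansion of the block by an expansion in this narrowing. Again every new block has smaller rank than the removed one.

The case where (P1) holds and (P3) fails is symmetric, using the exit of the link. In every case we have replaced one expansion of a segment by another. The value and the existence of an integer solution are therefore preserved. ∎

*End of the proof of Theorem 2.* Consider all finite sequences of annotated schemes with strictly decreasing ranks whose sizes obey the bounds of Section B.4 and Lemma 5. These sequences form a computable, finitely branching tree with no infinite branch. By König's lemma the tree is finite, so it can be constructed.

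Accept if the tree contains a perfect scheme of value $s$. If we accept, a run of value $s$ exists by Lemma 2. Conversely, if such a run exists, expanding it and repeatedly applying Lemma 5 follows a branch of the tree that reaches a perfect scheme of value $s$. The induction hypothesis was used only in Lemma 3, for dimensions smaller than $d$. For $d=0$ there are no types, so it is not needed. ∎
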